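# Safe and Almost Surely Convergent Barrier-Force Learning with Time-Varying Nonconvex Constraints: The Case of Velocity-Controlled Vehicles without a Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-force policies add the gradient of a barrier function to a learned control. They have steered real vehicles around moving obstacles, which raises the question of whether one such controller can avoid both collision and deadlock in every environment. This paper gives a positive answer for a continuous-time vehicle whose input is its velocity, with no speed limit. The free space must stay bounded and connected, contain the goal, and have a nondegenerate piecewise smooth boundary. The obstacles move smoothly and do not react to the vehicle. Their shapes, speeds and deformations are otherwise arbitrary and unknown.

First, an explicit online actor update is safe throughout learning, from every initial state and in every dimension. With a random initial state and random initial parameters, it reaches any given neighborhood of the goal almost surely, with a tail bound independent of the obstacles. Second, if no obstacle gains volume, a memoryless time-invariant policy is safe and has an exponential tail bound. In the plane, this policy has a constant skew-symmetric barrier gain. Third, a constant gain can succeed in all environments only if it is skew-symmetric and the dimension is two.

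**Index Terms:** Safe learning, time-varying constraints, barrier force, moving obstacles, almost sure convergence.

## I. Introduction

A vehicle that learns among moving obstacles must avoid collisions while its policy is still poor. It must also avoid deadlock, since a vehicle that stays behind an obstacle forever does not complete its task.

Zhang *et al.* [1] proposed a safe reinforcement learning method whose actor contains a *barrier force*, that is, a gain matrix times the gradient of a logarithmic barrier. In their experiments, a policy trained in one scene transferred to others. It also overtook a moving obstacle in cases where predictive controllers stayed behind it. Their stability analysis, however, assumes that the policy class contains a safe stabilizing member for the given constraints. It leaves open whether such a member exists, and whether one controller can serve for all constraints.

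Earlier work on this question follows three main lines.

(i) Potential fields [2] are simple but have spurious minima. Navigation functions [3] and related methods remove these minima in static environments, using a map or convexity and curvature conditions [4], [5].

(ii) Boundary-following and hybrid methods use memory to handle nonconvex static obstacles in the plane [6], [7]. Vortex fields [8] and other non-gradient fields [9] circulate around obstacles. Moving obstacles have been treated under conditions on their speed and spacing [10], or with motion prediction [11].

(iii) Density methods deduce almost global convergence from a divergence inequality [12]. The construction in [13] allows general shapes, but its parameters are tuned to the environment and its density is small but positive on the obstacles. A version for dynamic environments appears in [14].

To our knowledge, none of these gives safety and convergence for arbitrary shapes and motions with one choice of parameters.

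This paper obtains such guarantees by combining an attraction field that expands volume with barrier terms that preserve it. The results concern a single integrator without input bounds, in a bounded, connected and nondegenerate free space that contains the goal (Assumption 1). There are three contributions.

(i) We give an online learning law that measures only the position and the barrier gradient. It is safe under arbitrary smooth motion and deformation of the obstacles, and under an unknown smooth drift whose divergence is bounded below. With random initialization it reaches the target almost surely, and the tail bound does not depend on the obstacles (Theorem 3).

(ii) If no obstacle gains volume, a fixed memoryless policy is safe and almost surely convergent, however fast the obstacles move. In the plane it has the constant-gain form proposed in [1] (Theorem 1).

(iii) In dimension three or more, no policy with a constant gain works for all constraint functions. In the plane, a gain that does so must be skew-symmetric (Theorem 2).

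Several ingredients are borrowed. Rotating an obstacle gradient is the vortex idea of [8]. The volume argument is a form of Rantzer's criterion [12]. The weight update is a speed-gradient rule [15]. Increasing gains and dense lists of controllers come from universal adaptive control [16]. What connects them here is Lemma 1, which shows that one flux inequality per obstacle yields a volume-preserving safety correction.

Section II states the problem, and Section III presents the controllers. Section IV contains the theorems. Section V discusses vehicle models and limitations, and Section VI concludes. The proofs are in the appendix.

**Notation:** $\mathbb B_R$ is the closed ball of radius $R$ about the origin, and $|\mathbb B_R|$ is its volume. The operators $\nabla$ and $\operatorname{div}$ act on $x$. For a matrix field $\Phi$, we write $(\operatorname{Div}\Phi)_i=\sum_j\partial_j\Phi_{ij}$. If $\Phi$ is skew-symmetric and $C^2$, then $\operatorname{div}\operatorname{Div}\Phi=0$. The matrix $J$ is the planar rotation by $\pi/2$. The letters $c,C$ denote positive constants that may change from line to line.

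## II. Problem Formulation

This section introduces the model, the objective and the barrier.

### A. System Model and Constraints

Let $n\ge2$. The vehicle obeys
$$\dot x=u+w(t,x),\qquad x,u\in\mathbb R^n,\tag{1}$$
where $w$ is an unknown disturbance. The free space at time $t\geq0$ is
$$\mathcal X_t=\{x: G^i(t,x)\le0,\ i=1,\dots,p\}.\tag{2}$$
The functions $G^i$ and $w$ are fixed in advance. Write $\Gamma^i_t=\{x\in\mathcal X_t:G^i(t,x)=0\}$.

**Assumption 1 (Environment).** The $G^i$ are $C^2$ in $(t,x)$. There is $R$ such that, for every $t$:

(a) $\mathcal X_t\subseteq\mathbb B_R$, and $\operatorname{Int}(\mathcal X_t)$ is connected and contains the origin;

(b) at each $x\in\mathcal X_t$, some vector $\xi$ satisfies $\nabla G^i\cdot\xi<0$ for all $i$ with $x\in\Gamma_t^i$.

**Assumption 2 (Disturbance).** The field $w$ is $C^1$, and $\operatorname{div}w\ge-\bar d$ for a constant $\bar d\ge0$.

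Condition (b) is the Mangasarian–Fromovitz condition. It allows corners and overlapping obstacles. It excludes degenerate contacts, such as the instant at which two discs meet. By a partition of unity, $\xi$ can be chosen as a continuous field for each fixed $t$.

By (b), $\operatorname{Int}(\mathcal X_t)$ is the set where all $G^i<0$. Near a boundary point, $\mathcal X_t$ is the epigraph of a maximum of finitely many $C^2$ functions. Its boundary is therefore Lipschitz. Its complement has finitely many components, and their boundaries are disjoint. We call these components *obstacles*, including the unbounded one.

Let $\nu$ be the unit normal pointing into the free space, and let $dA$ be surface measure. Wherever a maximum is differentiable, the functions attaining it have the same gradient. Hence
$$\nabla G^i=-\|\nabla G^i\|\,\nu\qquad dA\text{-a.e. on }\Gamma^i_t.\tag{3}$$

**Definition 1 (Growth rate).** The volume growth rate of an obstacle $O$ is
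$$\alpha_t(O)=\int_{\partial O}\ \max_{i:\,x\in\Gamma_t^i}\frac{\partial_tG^i}{\|\nabla G^i\|}\,dA.\tag{4}$$

The integrand is the normal speed of the wall. If the constraints describing $O$ are carried by a rigid motion, or by any volume-preserving flow, then $\alpha_t(O)=0$.

### B. Control Objective

The target is $\mathbb B_r$, for an arbitrary $r>0$. Neither the controllers nor the tail bounds below depend on $r$.

For $x_0\in\operatorname{Int}(\mathcal X_0)$, let $[0,\tau)$ be the maximal interval on which the closed-loop solution exists with $x(t)\in\operatorname{Int}(\mathcal X_t)$ and $\|x(t)\|>r$. If $x_0\in\mathbb B_r$, set $\tau=0$.

**Definition 2 (Safe run).** A run is *safe* if either $\tau=\infty$, or $\tau<\infty$ and all $1/|G^i|$ and all controller variables stay bounded on $[0,\tau)$.

In the second case the solution extends to time $\tau$, and maximality gives $x(\tau)\in\mathbb B_r$. Thus, in a safe run, $\tau$ is the arrival time.

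The objective is that every run be safe and that $\tau<\infty$ almost surely. In all probability statements, $x_0$ has a density bounded by $\bar\rho$.

### C. Barrier Functions

On the interior of the free space, define
$$\mathcal B=-\sum_i\log(-G^i),\qquad S=\sum_i\frac1{-G^i}.\tag{5}$$
On every bounded time interval,
$$\mathcal B\ge-C,\qquad |\partial_t\mathcal B|+\|\nabla\mathcal B\|\le CS,\qquad S\ge e^{\mathcal B/p},\tag{6}$$
and an upper bound on $\mathcal B$ gives an upper bound on $S$.

The controllers measure at most $x$, $\mathcal B(t,x)$ and $\nabla\mathcal B(t,x)$. They do not measure obstacle velocities. A short sensing range is allowed, since $G^i$ may equal $-1$ outside a thin neighborhood of $\{G^i\geq0\}$.

## III. Safe Learning with Volume-Preserving Barrier Forces

We first design two fixed policies and then the learning algorithm.

### A. Design of the Barrier-Force Policies

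Without its term for control constraints, the policy of [1] has the form
$$u=v(x)+K\nabla\mathcal B.\tag{7}$$
Fix any $\beta>0$ and choose
$$v(x)=-\frac{\beta x}{\|x\|^{n+1}},\qquad\text{so that}\qquad \operatorname{div}v=\frac{\beta}{\|x\|^{n+1}}.\tag{8}$$
This field points to the goal, yet it expands volume. On $\mathbb B_R\setminus\{0\}$ its divergence is at least
$$\lambda=\beta R^{-n-1}.$$
For every obstacle, the divergence theorem gives
$$\int_{\partial O}v\cdot\nu\,dA=\int_O\frac{\beta\,dx}{\|x\|^{n+1}}>0.\tag{9}$$
This includes the unbounded obstacle, because the flux of $v$ through large spheres tends to zero.

For $n=2$, the *constant-gain policy* is
$$u=v(x)+\omega J\nabla\mathcal B,\qquad\omega\neq0.\tag{10}$$

For general $n$, let $\Phi_1,\Phi_2,\dots$ list all skew-symmetric polynomial matrices with rational coefficients, each infinitely often. Let $\zeta$ be smooth and supported in $(-\frac12,\frac12)$, with $\zeta(0)=1$. The *scheduled policy* is
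$$u=v(x)+\sum_{k\geq1}\Big[\zeta(\mathcal B-k)\operatorname{Div}\Phi_k+\zeta'(\mathcal B-k)\,\Phi_k\nabla\mathcal B\Big].\tag{11}$$
At most one term of the sum is nonzero. The $k$th term equals $\operatorname{Div}[\zeta(\mathcal B-k)\Phi_k]$. Hence both policies satisfy $\operatorname{div}u=\operatorname{div}v$ in every environment.

**Remark 1.** The barrier force in (10) is tangent to the level curves of $\mathcal B$, so it does not repel. Informally, it carries the vehicle around a nearby obstacle so quickly that only the net flux (9) matters, and that flux points away from the obstacle.

### B. Barrier-Based Actor Learning

Let $\sigma_1,\sigma_2,\dots$ list the nonzero fields $(\partial_jP)e_i-(\partial_iP)e_j$, where $P$ is a monomial and $i<j$. Scale them so that $\|\sigma_l\|\le1$ on $\mathbb B_R$. These basis functions are divergence-free. Their span contains $\operatorname{Div}\Phi$ for every skew-symmetric polynomial matrix $\Phi$.

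Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**Algorithm 1 (Barrier-based actor learning).**

*Require:* any rates $\gamma_a,\gamma_s>0$ and any constant skew-symmetric $K$, possibly zero.

1) Draw $s(0),W_1(0),W_2(0),\dots$ uniformly from $[0,1]$, independently of each other and of $x_0$.

2) Until the target is reached, apply
$$u=e^s\Big(v(x)+\sum_{l\ge1}\chi(s-l)W_l\sigma_l(x)+K\nabla\mathcal B\Big),\tag{12a}$$
$$\dot W_l=-\gamma_ae^s\chi(s-l)\,\sigma_l(x)\cdot\nabla\mathcal B,\tag{12b}$$
$$\dot s=\gamma_s\sqrt{1+\|\nabla\mathcal B\|^2}.\tag{12c}$$

**Remark 2.** Rule (12b) is gradient descent on $\dot{\mathcal B}$, so the barrier serves as a fixed critic. The variable $s$ raises the gain and activates new basis functions. At most $s$ weights are active, and each weight can be drawn when it is first needed.

## IV. Theoretical Results

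Sections IV-A and IV-B treat the fixed policies. Section IV-C treats learning.

### A. Safety and Convergence in the Nominal Scenario

**Theorem 1 (Fixed policies).** *Let Assumption 1 hold, let $w=0$, and suppose that $\alpha_t(O)\le0$ for every time and every obstacle. Use (10) with $n=2$, or (11) with any $n\ge2$. Then every run is safe, and*
$$\mathbb P(\tau>T)\le\bar\rho\,|\mathbb B_R|\,e^{-\lambda T}\qquad(T\ge0).$$

**Proof.** See Appendix B. $\square$

The next result shows that the simple form (10) is special to the plane.

**Theorem 2 (Constant gains).** *Let $n\ge2$, let $v$ be any smooth field on $\mathbb R^n\setminus\{0\}$, and let $K$ be a constant matrix. Suppose that (7), with $w=0$, takes almost every initial state to the target without collision, for every $r>0$ and all time-invariant functions $G^i$ satisfying Assumption 1. Then $n=2$, $K=\omega J$ with $\omega\ne0$, and $\operatorname{div}v\ge0$.*

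**Proof.** See Appendix C. $\square$

**Remark 3.** Both theorems range over all constraint functions, and not only over all shapes. Theorem 2 does not exclude other gains for a restricted class of barriers.

### B. Safety and Convergence in the Disturbed Scenario

**Proposition 1 (Robustness).** *Let Assumptions 1 and 2 hold with $\bar d<\lambda$. Suppose that, for every time and every obstacle,*
$$\alpha_t(O)-\int_{\partial O}w\cdot\nu\,dA<\int_O\frac{\beta\,dx}{\|x\|^{n+1}}.\tag{13}$$
*Then the conclusions of Theorem 1 hold with $\lambda-\bar d$ in place of $\lambda$.*

**Proof.** See Appendix B. $\square$

In particular, Theorem 1 is unchanged by a divergence-free disturbance of any magnitude.

### C. Safety and Convergence of the Learning Algorithm

Learning removes both condition (13) and the restriction $\bar d<\lambda$.

**Theorem 3 (Safe and convergent learning).** *Let $n\geq2$, and let Assumptions 1 and 2 hold. Then Algorithm 1 has the following properties.*

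*(i) Every run is safe, for every $x_0\in\operatorname{Int}(\mathcal X_0)$ and all initial parameters in $[0,1]$.*

*(ii) For all $T\ge1$,*
$$\mathbb P(\tau>T+1)\le C_*\,\bar\rho\,\exp\Big(-\frac\lambda4e^{\gamma_sT/2}\Big),$$
*where $C_*$ depends only on $n,R,\beta,\bar d,\gamma_a,\gamma_s$.*

*In particular, the vehicle almost surely reaches the target in finite time, with an input that is bounded along the run and with finitely many active basis functions.*

**Proof.** See Appendix D. $\square$

**Remark 4.** The bound in (ii) is uniform over the number, shapes and speeds of the obstacles. The environment may even become faster and more intricate without limit as time passes.

In periodic environments satisfying (13), neither the gain nor the basis has to grow.

**Proposition 2 (Actor of fixed size).** *Under the hypotheses of Proposition 1, suppose that the $G^i$ and $w$ have a common period in $t$. There is $N_0$, depending on the environment, such that for every $N\ge N_0$, $\gamma_a>0$ and skew-symmetric $K$, the law*
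$$u=v+\sum_{l\le N}W_l\sigma_l+K\nabla\mathcal B,\qquad\dot W_l=-\gamma_a\,\sigma_l\cdot\nabla\mathcal B$$
*makes every run safe. Moreover, $\tau<\infty$ for Lebesgue-almost every $(x_0,W(0))$.*

**Proof.** See Appendix E. $\square$

## V. Application to Vehicle Models and Discussions

### A. Differential-Drive Vehicles

Consider a vehicle with position $q$, heading $\varphi$, speed $v_o$ and yaw rate $\omega_o$. For $\ell>0$, the look-ahead point $x=q+\ell(\cos\varphi,\sin\varphi)$ satisfies
$$\dot x=e^{\varphi J}(v_o,\ell\omega_o)^\top.$$
Any planar velocity $u$ can therefore be realized. The positive results above apply to constraints on this point.

### B. Force-Controlled Vehicles

Suppose that the input is $\ddot x$ and that $\dot x$ is measured. Compute $u$ from Algorithm 1 with $K=0$, and apply $\ddot x=\dot u-(\dot x-u)$. The derivative $\dot u$ requires no information about the obstacles beyond $\nabla\mathcal B$.

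Then $\dot x=u+\eta e^{-t}$, where $\eta=\dot x(0)-u(0)$. This is (1) with a divergence-free disturbance, so every run is safe. Apply Theorem 3 for each fixed $\eta$ and use Fubini's theorem. Since the change from $\eta$ to $\dot x(0)$ is a shear, the position reaches the target almost surely whenever $(x_0,\dot x(0))$ has a density and is independent of the initial parameters.

### C. Implementation Issues and Discussions

**Sampling and saturation.** Apply Theorem 1 or 3 with target radius $r/2$. Almost every run is then a compact trajectory of a finite-dimensional $C^1$ system. Its Euler discretization, with a small enough step and a high enough saturation level, follows it safely into $\mathbb B_r$. In each fixed environment, the success probability therefore tends to one as the step tends to zero and the speed limit tends to infinity.

**Limitations.** No bound on speed, clearance, path length or basis size is claimed uniformly over environments. A fixed speed limit is incompatible with arbitrarily fast obstacles. Policy (11) is an existence construction and is not intended to be efficient. Unlike [1], we do not optimize a cost, impose control constraints, or allow an obstacle to cover the goal. No experiments are reported.

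## VI. Conclusions

For a velocity-controlled vehicle without a speed limit, one barrier-based learning law is safe and almost surely convergent in every environment satisfying Assumptions 1 and 2. In the nominal case, memory is unnecessary if no obstacle gains volume, and a constant barrier gain then suffices exactly in dimension two. Bounded inputs, changes in the topology of the free space, and obstacles that react to the vehicle remain to be studied.

## Appendix

### A. Two Auxiliary Lemmas

We use two standard facts from [17]. The divergence theorem holds on bounded Lipschitz domains. A sequence of smooth functions supported in a fixed ball, with gradients bounded in $L^1$, has a subsequence that converges in $L^1$.

**Lemma 1 (Volume-preserving correction).** *Let Assumption 1 hold and fix $t$. Let $a_i$ be continuous functions on $\Gamma^i_t$, and put*
$$a(x)=\max_{i:\,x\in\Gamma^i_t}\frac{a_i(x)}{\|\nabla G^i\|}.$$
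*Suppose that $\int_{\partial O}a\,dA<0$ for every obstacle $O$. Then some skew-symmetric polynomial matrix $\Phi$ with rational coefficients satisfies*
$$a_i+\nabla G^i\cdot\operatorname{Div}\Phi<0\quad\text{on }\Gamma_t^i,\qquad i=1,\dots,p.$$

**Proof.** The inequalities are strict and the sets are compact, so it suffices to find real coefficients.

Suppose that none exist. In $\prod_iC(\Gamma^i_t)$, the affine space of left-hand sides then misses the open cone of negative functions. By the Hahn–Banach and Riesz theorems, there are finite nonnegative measures $\mu_i$ on $\Gamma^i_t$, not all zero, such that
$$\sum_i\int a_i\,d\mu_i\ge0,\qquad\int\operatorname{Div}\Phi\cdot dm=0\ \text{ for all }\Phi,\tag{14}$$
where $m=\sum_i\nabla G^i\,\mu_i$.

The second relation gives $\int\partial_kP\,dm_j=\int\partial_jP\,dm_k$ for every polynomial $P$. By $C^1$ approximation it holds for every smooth $P$. Thus $m$ is curl-free.

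Each mollification of $m$ is therefore the gradient of a smooth function. Since $n\ge2$, these functions can be chosen to vanish outside a fixed ball. Passing to an $L^1$ limit gives $m=\nabla\phi$ with $\phi\in L^1$.

The measure $m$ is supported on $\partial\mathcal X_t$, so $\phi$ is constant on each obstacle and on the connected set $\operatorname{Int}(\mathcal X_t)$. After subtracting a constant, $\phi=\sum_Oc_O\mathbf 1_O$ almost everywhere. Hence
$$m=-c_O\,\nu\,dA\quad\text{on }\partial O.$$

Take the continuous field $\xi$ of Section II-A. In $\xi\cdot m=\sum_i(\xi\cdot\nabla G^i)\mu_i$, every coefficient is strictly negative on the corresponding $\Gamma^i_t$. Each $\mu_i$ is therefore absolutely continuous with respect to $dA$. Now (3) gives
$$\sum_i\|\nabla G^i\|\,\mu_i=c_O\,dA\quad\text{on }\partial O.$$
So the $c_O$ are nonnegative and not all zero. It follows that
$$\sum_i\int a_i\,d\mu_i\le\sum_Oc_O\int_{\partial O}a\,dA<0,$$
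which contradicts (14). $\square$

**Lemma 2 (Estimate near the walls).** *Let Assumption 1 hold. Let $a_i(t,x)$ be continuous on $Z=\{(t,x):x\in\mathcal X_t,\ \|x\|\ge r\}$. Suppose that $a_i(t_0,x)<0$ whenever $x\in\Gamma^i_{t_0}$ and $\|x\|\ge r$. Then there are $c,C>0$ such that*
$$\sum_i\frac{a_i}{-G^i}\le C-cS$$
*for all $(t,x)\in Z$ with $|t-t_0|\le c$ and $x\in\operatorname{Int}(\mathcal X_t)$.*

**Proof.** By compactness, there is $c>0$ such that $a_i\le-c$ at all points of $Z$ with $|t-t_0|\le c$ and $-G^i\le c$. At these points $(a_i+c)/(-G^i)\le0$. Where $-G^i>c$, the same quotient is bounded. Sum over $i$. $\square$

### B. Proof of Theorem 1 and Proposition 1

Theorem 1 is a special case of Proposition 1, so we prove the latter.

**1) A comparison field.** Fix $t_0$, and apply Lemma 1 with $a_i=\partial_tG^i+\nabla G^i\cdot(v+w)$. By (3), (4) and (9), its hypothesis is exactly (13). Let $\Phi$ be the resulting matrix, and put $g=v+w+\operatorname{Div}\Phi$. For $t$ near $t_0$ and $\|x\|\ge r$, Lemma 2 gives
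$$\partial_t\mathcal B+\nabla\mathcal B\cdot g\le C-cS.\tag{15}$$

**2) Safety.** Suppose that $0<\tau<\infty$. Take $t_0=\tau$, so that (15) holds on some interval $[t_1,\tau)$. We must bound $\mathcal B$ from above on this interval.

For policy (10), write $\Phi=\psi J$ and $H=\mathcal B-\psi/\omega$. Then $\operatorname{Div}\Phi=J\nabla\psi$, and the closed loop is $\dot x=g+\omega J\nabla H$. Therefore
$$\dot H=\partial_t\mathcal B+\nabla\mathcal B\cdot g-\omega^{-1}\nabla\psi\cdot g\le C.$$
Since $\psi$ is bounded on $\mathbb B_R$, the barrier is bounded on $[t_1,\tau)$.

For policy (11), choose $k$ with $\Phi_k=\Phi$, so large that $k>\mathcal B(t_1,x(t_1))$ and $C-ce^{k/p}<0$. Skew-symmetry gives $\nabla\mathcal B\cdot\Phi_k\nabla\mathcal B=0$. Whenever $\mathcal B=k$, inequalities (6) and (15) thus give
$$\dot{\mathcal B}=\partial_t\mathcal B+\nabla\mathcal B\cdot g\le C-ce^{k/p}<0.$$
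Hence $\mathcal B$ cannot reach $k$ on $[t_1,\tau)$.

**3) Convergence.** The closed-loop field is $C^1$, with divergence at least $\lambda-\bar d$. Its time-$T$ flow maps the open set $\{x_0:\tau>T\}$ injectively into $\mathbb B_R$. By Liouville's formula, the Jacobian determinant is at least $e^{(\lambda-\bar d)T}$. That set therefore has volume at most $|\mathbb B_R|e^{-(\lambda-\bar d)T}$. Multiply by $\bar\rho$. $\square$

### C. Proof of Theorem 2

Say that the policy *fails* if, in some static environment, the trajectories from a nonempty open set stay a fixed distance from the origin for as long as they exist. The hypothesis excludes failure.

We use a single smooth constraint $G$, with slack $\delta=-G$. By patching defining functions, we can prescribe any one of the following:

- an arbitrary smooth $\mathcal B$ near an interior point $z\ne0$;
- a flat wall $G=a\cdot(x-z)$ near a point $z\ne0$;
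- a quadratic $G$ near an ellipsoid that bounds either a small obstacle or the whole free space.

**1) $K$ is invertible.** Near a flat wall, the orbits are those of the smooth field $\delta v+Ka$. If $a^\top Ka>0$, this field crosses the wall outward, and the policy fails. Hence $K+K^\top\preceq0$.

Suppose that $Ka=0$ with $a\neq0$. Semidefiniteness gives $(K+K^\top)a=0$, so $a^\top K=0$. If $a\cdot v\equiv0$, then $a\cdot x$ is conserved, and the policy fails. Otherwise choose $z$ and the sign of $a$ so that $a\cdot v(z)>0$. Near the corresponding flat wall we have $\dot x=v$, and the policy fails again.

**2) $K$ is skew-symmetric.** Suppose not. We first construct an invertible $P$ such that $U=P^\top KP$ is triangular with nonzero diagonal.

The construction is by induction on the dimension, and dimension one is trivial. In higher dimensions, infinitely many lines $\mathbb Ra$ satisfy $a^\top Ka\ne0$. They give distinct hyperplanes $\{y:a^\top Ky=0\}$. Each hyperplane is complementary to its line, and the bilinear form is nondegenerate on it. A nonzero quadratic form vanishes identically on at most two hyperplanes. We can therefore choose $a$ so that the restricted form is not skew-symmetric. Take $a$ as the first column of $P$, and apply the induction hypothesis to its hyperplane.

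Let $D$ be the diagonal part of $U$, and let $H=-PDP^\top$. Then $H$ is symmetric, and $KH$ is similar to $-UD$, whose eigenvalues are negative. Prescribe
$$\nabla\mathcal B(z)=-K^{-1}v(z),\qquad\nabla^2\mathcal B(z)=\Lambda H.$$
Then $z$ is an equilibrium with Jacobian $v'(z)+\Lambda KH$, which is Hurwitz for large $\Lambda$. The policy fails.

So $K$ is invertible and skew-symmetric, and $n$ is even. A linear change $x=Py$ replaces $K$ by $P^{-1}KP^{-\top}$, and it preserves failure and divergence. We may thus assume that $K=\mathbf J=\operatorname{diag}(J,\dots,J)$.

**3) A test on spherical walls.** Near the wall, let $G=\pm\frac12(\|x-z\|^2-\varrho^2)$. The closed loop is $\dot x=v+Y/\delta$, where $Y=\mathbf J\nabla G$ has a $2\pi$-periodic flow $\varphi_\vartheta$. Put $b=-\nabla G\cdot v=\dot\delta$, and let $\bar b$ be the average of $b$ along this flow. The smooth function
$$\psi(x)=\frac1{2\pi}\int_0^{2\pi}\vartheta\,(\bar b-b)(\varphi_\vartheta x)\,d\vartheta$$
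satisfies $Y\cdot\nabla\psi=\bar b-b$. Hence
$$\frac d{dt}(\delta e^\psi)=e^\psi(\bar b+\delta\,v\cdot\nabla\psi),\qquad\frac d{dt}\bar b=v\cdot\nabla\bar b.$$
The last expression is bounded near the wall.

Suppose that $\bar b<0$ at some wall point. For all initial states close enough to that point, $\delta e^\psi$ decreases at a rate bounded away from zero, for a fixed length of time or until collision. Those with small enough $\delta$ collide. Therefore $\bar b\ge0$ on every spherical wall.

**4) Consequences for $v$.** Fix $z\ne0$ and let $M=v'(z)$. Define the two-forms
$$\varpi(y,y')=(\mathbf Jy)\cdot y',\qquad L(y,y')=\varpi(My,y')+\varpi(y,My').$$
For a small spherical obstacle centered at $z$ and a unit vector $e$, Taylor expansion gives
$$\bar b(z+\varrho e)=\tfrac12\varrho^2L(e,\mathbf Je)+O(\varrho^3).$$
So $L(e,\mathbf Je)\ge0$. For $n=2$ this says that $\operatorname{div}v\ge0$, as required.

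Now let $n\ge4$. Linear maps that preserve $\varpi$ leave $K=\mathbf J$ unchanged, and they act transitively on pairs with $\varpi(y,y')=1$. Repeating the test in these coordinates gives $L(y,y')\ge0$ whenever $\varpi(y,y')>0$.

Thus $L(y,\cdot)$ is a nonnegative multiple of $\varpi(y,\cdot)$ for every $y$. A linear map for which every vector is an eigenvector is scalar, so $L=\kappa(z)\varpi$ with $\kappa\ge0$.

The form $L$ is the exterior derivative of $\varpi(v,\cdot)$. Hence $d\kappa\wedge\varpi=0$, which for $n\ge4$ forces $\kappa$ to be constant. The one-form $\varpi(v-\kappa x/2,\cdot)$ is then closed. Since $\mathbb R^n\setminus\{0\}$ is simply connected, there is a smooth $F$ with
$$v=\tfrac\kappa2x+\mathbf J\nabla F.$$

If $\kappa>0$, take the unit ball as the free space. On its boundary $b=-\kappa/2+Y\cdot\nabla F$, so $\bar b=-\kappa/2$. This contradicts step 3.

If $\kappa=0$, prescribe $\mathcal B=-F+\|x-z\|^2$ near $z$. There $\dot x=2\mathbf J(x-z)$, and the policy fails. Hence $n=2$. $\square$

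### D. Proof of Theorem 3

While $s$ is bounded, (12) is a finite-dimensional $C^1$ system, so the maximal solution is well defined. Put
$$\theta(t)=\int_0^te^{s(t')}dt',\qquad\gamma=\gamma_a/\gamma_s.$$
Equations (12b) and (12c) give $|\dot W_l|\le\gamma\frac d{dt}e^s$. Hence, in every environment,
$$|W_l(t)-W_l(0)|\le\gamma e^{s(t)},\qquad s(t)\ge\gamma_st,\qquad\theta(t)\ge t.\tag{16}$$

**(i) Safety.** Suppose that $0<\tau<\infty$. Constants in this part may depend on the run.

*Step 1: $s$ is bounded.* Otherwise $s\uparrow\infty$ as $t\uparrow\tau$. Apply Lemma 1 at time $\tau$ with $a_i=\nabla G^i\cdot v$. Its hypothesis holds by (3) and (9). Together with Lemma 2, it gives a field
$$g=v+\sum_{l\le N}W_l^*\sigma_l$$
such that $\nabla\mathcal B\cdot g\le C-cS$ for $t$ near $\tau$ and $\|x\|\ge r$.

Set $W_l^*=0$ for $l>N$, and define
$$E=\mathcal B+\frac1{2\gamma_a}\sum_{l\geq1}\Big[(W_l-W_l^*)^2-(W_l(0)-W_l^*)^2\Big].$$
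At most $s$ terms of the sum are nonzero, and they have a common lower bound. Thus $E\ge-C(1+s)$.

Once $s\ge N+1$, we have $\chi(s-l)=1$ for all $l\le N$. The terms containing $W_l$ cancel by (12b), and $\nabla\mathcal B\cdot K\nabla\mathcal B=0$. This leaves
$$\dot E=\partial_t\mathcal B+\nabla\mathcal B\cdot w+e^s\,\nabla\mathcal B\cdot g.$$
By (6), the first two terms total at most $CS$. This is at most $\frac c2e^sS$ once $s$ is large. Also $\frac d{dt}e^s\le Ce^s(1+S)$. Consequently, on some interval $[t_1,\tau)$,
$$\dot E\le e^s\big(C-\tfrac c2S\big)\le C'e^s-c'\frac d{dt}e^s,\qquad c'>0.$$

Integrating and using the lower bound on $E$ gives $e^s\le C(1+s+\theta)$. Absorb the term $Cs$ into the left side to obtain
$$\dot\theta=e^s\le C(1+\theta).$$
By Gronwall's inequality, $\theta$ and $e^s$ are bounded on $[t_1,\tau)$. This is a contradiction.

*Step 2: $\mathcal B$ is bounded.* By Step 1 and (16), finitely many weights are active, and all weights are bounded. Apply Lemma 2 at time $\tau$ with $a_i=\nabla G^i\cdot\xi$. It gives $\nabla\mathcal B\cdot\xi\le C-cS$, and hence $S\le C(1+\|\nabla\mathcal B\|)$ for $t$ near $\tau$.

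The term containing $K$ does not contribute to $\dot{\mathcal B}$, and the rest of the velocity is bounded. Therefore
$$\dot{\mathcal B}\le CS\le C'\dot s.$$
Since $s$ is bounded, so is $\mathcal B$. The run is safe.

**(ii) Convergence.** Constants in this part depend only on the parameters listed in the theorem.

*Step 1: a volume bound.* Fix $t$ and an integer $N\ge1$. Consider the event
$$A_{t,N}=\{\tau>t,\ s(t)\le N\}.$$
Since $s$ increases, on this event the vector $(x,s,W_1,\dots,W_N)$ follows, up to time $t$, system (1), (12) truncated at $l=N$. The event is determined by the initial value of this vector, whose density is at most $\bar\rho$.

The rate $\dot s$ does not depend on $s$, and $\dot W_l$ does not depend on $W_l$. The fields $\sigma_l$ and $K\nabla\mathcal B$ are divergence-free. The divergence of the truncated system is therefore
$$e^s\operatorname{div}v+\operatorname{div}w\ge\lambda e^s-\bar d.$$
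Its time-$t$ flow is injective, with Jacobian determinant at least $e^{\lambda\theta(t)-\bar dt}$. By (16), it maps $A_{t,N}$ into
$$\mathbb B_R\times[0,N]\times[-\gamma e^N,\,1+\gamma e^N]^N.$$
This set has volume at most $e^{CN^2}$. A change of variables gives
$$\mathbb E\big[\mathbf 1_{A_{t,N}}\,e^{\lambda\theta(t)-\bar dt}\big]\le\bar\rho\,e^{CN^2}.\tag{17}$$

*Step 2: times of moderate gain.* For $t\geq1$, define
$$D_t=\{\tau>t,\ e^{s(t)}\le2\theta(t)^2\}.$$
On the part of $D_t$ where $N-1<s(t)\le N$, we have $\theta(t)\ge e^{N/2}/3$. By (16), we also have $t\le N/\gamma_s$ there. Summing (17) over $N$ yields
$$\mathbb P(D_t)\le\bar\rho\sum_{N\ge\gamma_st}\exp\Big(CN^2+\frac{\bar dN}{\gamma_s}-\frac\lambda3e^{N/2}\Big)\le C\bar\rho\,\exp\Big(-\frac\lambda4e^{\gamma_st/2}\Big).\tag{18}$$
For the last inequality, write $\frac13=\frac14+\frac1{12}$ and use the second part to make the series converge.

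*Step 3: at least half of the times have moderate gain.* This is the argument of Borel's growth lemma. If $T\ge1$ and $\tau>T+1$, then
$$\int_T^{T+1}\frac{e^s}{\theta^2}\,dt=\int_T^{T+1}\frac{\dot\theta}{\theta^2}\,dt\le\frac1{\theta(T)}\le1.$$
So $e^s\le2\theta^2$ on a subset of $[T,T+1]$ of length at least $\frac12$. By Fubini's theorem,
$$\mathbb P(\tau>T+1)\le2\int_T^{T+1}\mathbb P(D_t)\,dt.$$
Inserting (18) proves (ii). $\square$

### E. Proof of Proposition 2

By step 1 of Appendix B, each time has a neighborhood on which (15) holds for some polynomial correction. Cover one period by finitely many such neighborhoods, and let $N_0$ be the largest basis index they use. A smooth periodic partition of unity then gives a smooth periodic $W^*(t)\in\mathbb R^N$ such that
$$\partial_t\mathcal B+\nabla\mathcal B\cdot\Big(v+w+\sum_{l\le N}W_l^*(t)\sigma_l\Big)\le C$$
for all $t$ and all interior points with $\|x\|\ge r$.

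By periodicity, $\inf\mathcal B$ is finite. Put
$$E=1+\mathcal B-\inf\mathcal B+\frac{\|W-W^*(t)\|^2}{2\gamma_a}.$$
The cancellation used in Appendix D gives
$$\dot E\le C-\gamma_a^{-1}(W-W^*)\cdot\dot W^*\le C'\sqrt E.$$
Thus $\sqrt{E(t)}\le\sqrt{E(0)}+Ct$. This bounds $\mathcal B$ and $W$ on finite intervals, so every run is safe.

Fix $E_0\geq1$. The time-$T$ flow maps $\{E(0)\le E_0,\ \tau>T\}$ injectively into a set of volume at most $C(\sqrt{E_0}+T)^N$. Its Jacobian determinant is at least $e^{(\lambda-\bar d)T}$. Letting $T\to\infty$ shows that $\{E(0)\le E_0,\ \tau=\infty\}$ has measure zero. Take the union over integer $E_0$. $\square$
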